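# Efficiency and Non-Convergence of the Unscented Kalman Filter for Oscillating State-Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unscented Kalman filter (UKF) is often preferred to the extended Kalman filter (EKF) because it approximates the mean more accurately over one step. We show that this ranking can be reversed over a long series from an oscillating differential equation, observed with Gaussian noise and started from a random state with a density.

Suppose first that the equation, in dimension $c$, has an exponentially stable limit cycle whose period is incommensurate with the sampling interval. Let the UKF use the singular value square root (or, under a mild condition, the Cholesky root) and a tuning parameter $\lambda\ge 1-c$. Its behavior is then determined by an explicit curvature constant $\kappa$ and the Fisher information $J$. From an accurate start, the EKF converges with high probability and is efficient. The UKF has efficiency $1-(\kappa/J)^2$ if $|\kappa|<J$, and the slower rate $t^{-J/(J-\kappa)+o(1)}$ if $\kappa<-J$. If $\kappa>J$, it converges with probability zero. Only $\lambda=1-c$ is efficient for all such models, and a loss persists under small system noise.

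We also show that for nondegenerate systems filled with periodic orbits, including the pendulum, Lotka–Volterra and two-body models, the UKF with $\lambda>0$ converges with probability zero at every noise level. Exact Gaussian integration removes none of these effects.

KEYWORDS: Unscented Kalman filter; extended Kalman filter; asymptotic efficiency; limit cycle; orbit determination.

## 1. INTRODUCTION

Epidemic cycles, predator–prey populations and satellite orbits are commonly described by differential equations whose solutions oscillate and are observed with error. Two standard recursive estimators of the state are the extended Kalman filter (EKF) and the unscented Kalman filter (UKF) of Julier and Uhlmann (1997). The latter replaces linearization by the unscented transformation (UT). For a symmetric input with covariance of order $h$, Ahn and Chan (2011) proved that the UT has error $O(h^2)$ in the mean, against $O(h)$ for linearization, while both have error $O(h^2)$ in the covariance. They suggested that the UKF should therefore be the more accurate filter, and noted the difficulty of choosing its tuning parameter $\lambda$. Ahn and Chan (2014) justified least squares estimation via the UKF under increasingly dense sampling of a fixed time interval.

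Other theory includes the small-noise efficiency of the EKF (Picard 1991), the analysis of a single correction step (Morelande and García-Fernández 2013), and time-uniform error bounds under contraction-type conditions (Karvonen, Bonnabel, Moulines and Särkkä 2020). For linear models without system noise, Bocquet et al. (2017) described the collapse of the Kalman covariance onto the unstable and neutral directions. Kulikov and Kulikova (2016) found numerically that the EKF can outperform the UKF on stiff models. In orbit determination it is well known that nonlinear dynamics spoil Gaussian approximations (Junkins, Akella and Alfriend 1996). To our knowledge, the asymptotic efficiency of the UKF for an oscillating system has not been determined.

The difficulty is that an oscillator never forgets its phase. If the phase variance is $p$, one observation reduces it by an amount of order $p^2$. The terms by which the UT differs from linearization are also of order $p^2$, so they compete with the data however small $p$ becomes. We compute the outcome of this competition for limit cycles, where it gives a sharp threshold for convergence and an optimal $\lambda$. For nondegenerate families of periodic orbits, we show that these terms prevent convergence altogether. Section 2 defines the filters, Section 3 states the results and Section 4 concludes. Proofs are in the Appendix.

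## 2. UNSCENTED KALMAN FILTER

Let $F$ be a smooth vector field on a forward invariant open set $\Omega\subseteq\mathbb R^c$, with flow $\Phi_\tau$. Fix a sampling interval $\Delta>0$ and put $f=\Phi_\Delta$. The model is

$$x_{t+1}=f(x_t),\qquad y_t=g(x_t)+\varepsilon_t. \tag{1}$$

Here $g$ is smooth on $\Omega$, the $\varepsilon_t$ are independent $N(0,R)$ with $R$ positive definite, and $x_0$ is independent of them and has a density on $\Omega$. We write $f'$ for the Jacobian, $f''[\cdot,\cdot]$ and $f'''[\cdot,\cdot,\cdot]$ for higher derivatives, and $f''[P]=\sum_{ij}P_{ij}\partial_i\partial_jf$.

A *rule* is a symmetric signed measure $\nu$ on $\mathbb R^c$ that is nonnegative off the origin and has total mass one, identity covariance and finite moments of all orders. Put $s=\int z_1^4\,d\nu$. Two rules are of main interest.

* The UT has mass $\lambda/(c+\lambda)$ at the origin and mass $1/\{2(c+\lambda)\}$ at each of the $2c$ points lying on the coordinate axes at distance $\sqrt{c+\lambda}$. Then $s=c+\lambda$.
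* The standard normal law gives the filter with exact Gaussian moments (Ito and Xiong 2000). Then $s=3$.

We extend $f$ and $g$ measurably to $\mathbb R^c$. If $\nu$ has unbounded support, we assume that they have polynomial growth.

Given $(m,P)$, a square root $L=L(P)$ with $LL^T=P$, and a function $\varphi$, define

$$m^\varphi=\int\varphi(m+Lz)\,d\nu,\qquad C^\varphi=\int Lz\{\varphi(m+Lz)-m^\varphi\}^T d\nu,$$

$$P^\varphi=\Big[\int\{\varphi(m+Lz)-m^\varphi\}^{\otimes2}d\nu+\beta\{\varphi(m)-m^\varphi\}^{\otimes 2}\Big]_+ .$$

Here $v^{\otimes2}=vv^T$, and $[\cdot]_+$ replaces negative eigenvalues by zero. The usual UT has $\beta=0$. A constant $\beta\geq 0$ also accommodates the extra central covariance weight of the scaled UT (Wan and van der Merwe 2000).

The UKF starts from fixed $(m_0,P_0)$. From $(m,P)=(m_t,P_t)$ it predicts $(m^-,P^-)=(m^f,P^f)$. It then evaluates $m^g,P^g,C^g$ at $(m^-,P^-)$ and sets

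$$K=C^g(P^g+R)^{-1},\quad m_{t+1}=m^-+K(y_{t+1}-m^g),\quad P_{t+1}=[P^--K(C^g)^T]_+ .$$

The EKF instead uses $m^\varphi=\varphi(m)$, $P^\varphi=\varphi'P\varphi'^T$ and $C^\varphi=P\varphi'^T$, with Jacobians defined arbitrarily outside $\Omega$. We say that a filter *converges* on the event

$$\mathcal C=\{m_t-x_t\to0\ \text{ and }\ P_t\to0\}.$$

## 3. PROPERTIES OF UKF

We begin with one-step expansions of the kind derived by Ahn and Chan (2011). Put $\pi=\operatorname{tr}P$, $A=f'(m)$, $G=g'(m^-)$ and $j=m_{t+1}-m^-$. Let $f_o(z)$ and $f_e(z)$ be the odd and even parts of $f(m+Lz)-f(m)$, and put

$$E=\int f_e^{\otimes2}d\nu+(\beta-1)\Big(\int f_e\,d\nu\Big)^{\otimes2}.$$

**Lemma 1.** *Let $m$ and $x_t$ lie in a compact subset of $\Omega$, and let $\pi$ be small. Then the UKF satisfies*

1. *$m^-=f(m)+\frac12f''[P]+O(\pi^2)$ and $P^-=\int f_o^{\otimes2}d\nu+E+D=APA^T+O(\pi^2)$, where $D\succeq0$ and $\|D\|$ is at most the norm of the negative part of $E$;*
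2. *$m^g=g(m^-)+O(\pi)$, $K=P^-G^TR^{-1}+O(\pi^2)$ and $|j|\le C\pi(1+|\varepsilon_{t+1}|)$;*
3. *$P_{t+1}=P^--P^-G^TR^{-1}GP^-+O(\pi^3)$ and $(1-C\pi)P^-\preceq P_{t+1}\preceq P^-$.*

*Parts 2 and 3 also hold for the EKF.*

*Proof.* By Taylor's theorem,

$$f_o=ALz+\tfrac16f'''[Lz,Lz,Lz],\qquad f_e=\tfrac12f''[Lz,Lz], \tag{2}$$

up to errors bounded by $\pi^2$ times a polynomial in $|z|$. Cross terms between $f_o$ and $f_e$ integrate to zero. Also $\int f_o^{\otimes 2}d\nu\succeq0$, because $f_o(0)=0$. This gives part 1, with $D$ the change made by $[\cdot]_+$.

Similarly, with $L^-=L(P^-)$, we have $P^g=O(\pi)$ and $C^g=L^-Z$, where $Z=(GL^-)^T+O(\pi^{3/2})$. Hence $P_{t+1}=L^-\{I-Z(P^g+R)^{-1}Z^T\}(L^-)^T$, and parts 2 and 3 follow. □

Now let $\Omega$ be the basin of a periodic orbit $\Gamma$ of period $T$, whose nontrivial Floquet multipliers lie inside the unit circle. There is a smooth *asymptotic phase* $\Theta:\Omega\to\mathbb R/T\mathbb Z$ with $\Theta(\Phi_\tau x)=\Theta(x)+\tau$ (Guckenheimer 1975; Hirsch, Pugh and Shub 1977). Let $\langle\cdot\rangle$ denote the time average over $\Gamma$, and let a subscript $+$ on a function denote composition with $f$. With $b=f''[F,F]$, define

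$$J=\big\langle|R^{-1/2}g'F|^2\big\rangle,\qquad \kappa_2=\tfrac14\big\langle(\nabla\Theta_+\cdot b)^2\big\rangle,\qquad \kappa_1=\kappa_2-\big\langle\Theta''_+[F_+,b]\big\rangle,$$

and

$$\kappa=(s-1)\kappa_1+\beta\kappa_2\ \text{ for the UKF},\qquad \kappa=0\ \text{ for the EKF}. \tag{3}$$

**Theorem 1.** *Assume that*

* *$\Delta/T$ is irrational, $J>0$ and $s+\beta\ge1$;*
* *$L$ is the singular value root, with columns in decreasing order of length; or $L$ is the lower triangular Cholesky root and the first coordinate of $F$ has finitely many zeros on $\Gamma$.*

*Then the following hold for the UKF and the EKF.*

1. *If $\kappa>J$, then $\Pr(\mathcal C)=0$ for every $(m_0,P_0)$.*
2. *If $\kappa<J$, then $tP_t-F(x_t)^{\otimes2}/(J-\kappa)\to0$ a.s. on $\mathcal C$. Moreover, $\Pr(\mathcal C)\to1$ as $h\to0$ if $m_0\in\Gamma$, $P_0=hP^*$ with $P^*$ positive definite, and $x_0\to m_0$ in probability.*
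3. *If $|\kappa|<J$ and $\Pr(\mathcal C)>0$, then conditionally on $\mathcal C$,*
$$\sqrt t\,\{\Theta(m_t)-\Theta(x_t)\}\ \xrightarrow{d}\ N\Big(0,\frac{J}{J^2-\kappa^2}\Big),$$
*and $m_t-x_t=F(x_t)\{\Theta(m_t)-\Theta(x_t)\}+o_p(t^{-1/2})$.*
4. *If $\kappa<-J$, then a.s. on $\mathcal C$,*
$$\frac{\log|m_t-x_t|}{\log t}\to-\frac{J}{J-\kappa}>-\frac12 .$$

*Proof.* See Appendix A. □

**Remark 1.** The Fisher information about the phase in $y_1,\dots,y_t$ is $tJ+o(t)$. Hence $1/J$ is the smallest asymptotic variance of a regular estimator (van der Vaart 1998, Chapter 8). The EKF attains it, while for $|\kappa|<J$ the UKF has efficiency $1-(\kappa/J)^2$.

**Remark 2.** Every regime occurs. Take $c=2$, $g(x)=x$ and $R=R_0I$. Write the equations in polar coordinates $(r,\vartheta)$, and run the filters in Cartesian coordinates. Let $\dot r=\mu r(1-r^2)$ with $\mu>0$, and put $\rho_0=e^{-2\mu\Delta}$. The following values are derived in Appendix D.

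(a) For the Hopf normal form $\dot\vartheta=1+a\mu(1-r^2)$,

$$J=1/R_0,\qquad\kappa_2=0,\qquad\kappa_1=-(1+a^2)(1-\rho_0).$$

Take $c+\lambda=3$, $a=3$ and $\rho_0$ near zero. Noise of standard deviation $0.2$ gives an efficiency of about 36%. Standard deviation $0.3$ gives a rate of about $t^{-0.36}$.

(b) For $\dot\vartheta=W(\vartheta)$ with $W>0$ not constant,

$$\kappa_2=\tfrac14\langle(W'-W'_+)^2\rangle>0,\qquad\kappa_1=3\kappa_2-(1-\rho_0)\langle W^2\rangle .$$

Thus $\kappa>J$ when $s>1$, $\mu$ is small and $R_0$ is large.

**Corollary 1.** *Among unscented rules with $c+\lambda+\beta\ge1$, the only one that is efficient for all models in Theorem 1 is $\lambda=1-c$, $\beta=0$.*

*Proof.* This choice gives $\kappa=0$. Conversely, example (a) forces $s=1$, and example (b) then forces $\beta=0$. For $c>2$, append stable linear coordinates. □

**Remark 3.** The common choice $c+\lambda=3$ has the same $\kappa$ as exact Gaussian integration. The loss therefore comes from repeatedly replacing a skewed law by a symmetric one, and more accurate integration does not cure it.

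The next result shows that the effect does not depend on the system noise being exactly zero.

**Theorem 2.** *Under the assumptions of Theorem 1, let $x_{t+1}=f(x_t)+\sqrt h\,\varepsilon'_{t+1}$, where the $\varepsilon'_t$ are $N(0,Q)$ and all noises are independent. Let the filter add $hQ$ to $P^-$. Assume that*

* *$\kappa<J$ and $\sigma^2=\langle\nabla\Theta^TQ\nabla\Theta\rangle>0$;*
* *$m_0\in\Gamma$, $P_0=\sqrt hP^*$ with $P^*$ positive definite, and $x_0\sim N(m_0,P_0)$.*

*Then, for fixed $\tau>0$ and $t=\lfloor\tau/\sqrt h\rfloor$, we have $h^{-1/4}\{\Theta(m_t)-\Theta(x_t)\}\xrightarrow{d}N(0,V(\tau))$ as $h\to0$, where*

$$\lim_{\tau\to\infty}V(\tau)=\frac{\sigma}{\sqrt J}\cdot\frac{1-\kappa/(2J)}{\sqrt{1-\kappa/J}} .$$

*The second factor equals one for the EKF and exceeds one whenever $\kappa\neq0$.*

*Proof.* See Appendix B. □

We return to model (1) and turn to conservative systems. Let $\Omega$ be a union of nonconstant periodic orbits whose minimal period $T(x)$ is smooth.

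**Definition 1.** The orbit through $x$ is *nondegenerate* if $\nabla T(x)\ne0$ and there is no nonzero $P\succeq0$ with $P\nabla T(x)=0$ for which

$$\tau\mapsto\operatorname{tr}\{T''(\Phi_\tau x)\,\Phi_\tau'(x)P\,\Phi_\tau'(x)^T\}$$

is constant.

If $T$ is a function of a first integral $H$ with nonzero derivative, then $T$ may be replaced by $H$ in this definition. For $c=2$, the second requirement says only that $H''[F,F]$ is not constant on the orbit.

**Theorem 3.** *Assume that the orbit through almost every $x\in\Omega$ is nondegenerate. Assume also that, for some $\theta>0$ and all symmetric matrices $M$,*

$$\int(z^TMz)^2d\nu+(\beta-1)(\operatorname{tr}M)^2\ge\theta(\operatorname{tr}M)^2. \tag{4}$$

*Then the UKF has $\Pr(\mathcal C)=0$ for every $\Delta$, $g$, $R$, $(m_0,P_0)$ and every choice of square root.*

*Almost every orbit is nondegenerate for the librating pendulum, the Lotka–Volterra predator–prey model, and the two-body problem on elliptic orbits in Cartesian coordinates.*

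*Proof.* See Appendices C and D. □

**Remark 4.** For the UT, the integral in (4) is $(c+\lambda)\sum_iM_{ii}^2$, so we may take $\theta=\lambda/c+\beta$. Thus (4) holds for every $\lambda>0$. It also holds for the scaled UT with its customary settings, where $\theta=2$, and for exact Gaussian integration. Theorem 3 makes no claim about the EKF.

**Remark 5.** Suppose that $g(x)=x$. Given the past and $x_0$, the error $m_t-x_t$ is then normal with covariance $P_tR^{-1}P_t$. By the conditional Borel–Cantelli lemma, $m_t-x_t\to0$ implies $P_t\to0$ a.s. So in Theorem 3 and in part 1 of Theorem 1, the point estimate itself is almost surely inconsistent.

## 4. CONCLUSION

For oscillating systems, the second order covariance terms of the UT accumulate as fast as the information in the data. On a stable limit cycle, the ratio $\kappa/J$ decides whether the UKF is efficient, inefficient, slowly convergent or not convergent. The choice $\lambda=1-c$ removes the loss and keeps the $O(h^2)$ accuracy of the UT mean. On nondegenerate families of periodic orbits, the UKF with $\lambda>0$ does not converge at any noise level. We have not treated the boundary cases $\kappa=\pm J$, or the effect on estimators of unknown model parameters.

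## APPENDIX A. DERIVATION OF RESULTS FOR THEOREM 1

Let $\mathcal F_t=\sigma(x_0,\varepsilon_1,\dots,\varepsilon_t)$. In one-step formulas we omit the index $t$ and write $\varepsilon=\varepsilon_{t+1}$. The standard martingale theorems used below are in Hall and Heyde (1980). Steps 5 and 6 adapt arguments from stochastic approximation (Fabian 1968; Brandière and Duflo 1996).

**Step 1. Phase and transverse variables.** Let $\bar x\in\Gamma$ be the point with the same phase as $x$, and let $\Pi=I-F\nabla\Theta^T$. We have

$$f'F=F_+,\qquad \nabla\Theta_+^Tf'=\nabla\Theta^T,\qquad \Pi_+f'=f'\Pi .$$

By stability, there are an integer $n_0$ and a neighborhood of $\Gamma$ on which $\|(f^{n_0})'\Pi\|\le\frac12$ and $|f^{n_0}x-f^{n_0}\bar x|\le\frac12|x-\bar x|$. Let $B(x)$ be obtained by stacking the matrices $(f^l)'(x)\Pi(x)$, $0\le l<n_0$, and let $N(x)=\sum_{l<n_0}|f^lx-f^l\bar x|$. Both are Lipschitz, with $|Bv|\asymp|\Pi v|$ and $N(x)\asymp|x-\bar x|$. Telescoping gives $\rho<1$ such that

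$$|B_+f'v|\le\rho|Bv|,\qquad N_+\le\rho N .$$

When $m$ and $x$ lie in this neighborhood, define

$$p=\nabla\Theta(m)^TP\nabla\Theta(m),\qquad q^2=\operatorname{tr}\{B(m)PB(m)^T\},\qquad w=N(m)+N(x),$$

$$e=\Theta(m)-\Theta(x)+\tfrac12\operatorname{tr}\{\Theta''(m)P\}.$$

For the EKF the trace term in $e$ is omitted. Then $\pi\asymp p+q^2$, and

$$m-x=F(x)e+O(e^2+w+\pi). \tag{A.1}$$

Call a step *small* if $w$, $|m-x|$, $\pi$ and $|j|$ are all below a sufficiently small constant. By Lemma 1, on a small step

$$\begin{aligned}q_{t+1}&\le\rho q+C\sqrt\pi(\sqrt\pi+|j|),\\ |p_{t+1}-p|&\le C\pi(\pi+|j|),\\ w_{t+1}&\le\rho w+C(\pi+|j|).\end{aligned} \tag{A.2}$$

**Step 2. Two recursions.** On $\Gamma$, put $\iota=|R^{-1/2}g'F|^2$ and $\psi_3=\Theta'''[F,F,F]$. For the UKF, put

$$k=(1-s)\Theta''_+[F_+,b]+\tfrac14(s-1+\beta)(\nabla\Theta_+\cdot b)^2+\tfrac s3(\psi_3-\psi_{3+}).$$

For the EKF, put $k=0$. Then $\langle\iota\rangle=J$ and $\langle k\rangle=\kappa$.

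**Lemma 2.** *Fix $M$. On a small step with $p>0$ and $q\le M\sqrt p$, the variables $u=1/p$ and $e$ satisfy*

$$u_{t+1}-u=\iota_+(\bar x)-k(\bar x)+\alpha_t^T\varepsilon+r_t+O\{p(1+|\varepsilon|)^2\}, \tag{A.3}$$

$$e_{t+1}=(1-pa_t)e+p\,\omega_t^T\varepsilon+O\{pw+p^2(1+|\varepsilon|)^2\}, \tag{A.4}$$

*where $\alpha_t,r_t,a_t,\omega_t$ are bounded and $\mathcal F_t$-measurable.*

*Moreover, put $d=|m-x|+w+\pi+q/\sqrt p$. For each $\eta>0$ there are $\delta>0$ and a finite union $\Lambda$ of arcs of $\Gamma$, of total length at most $\eta$, such that $d\le\delta$ implies*

$$|a_t-\iota_+(\bar x)|\le\eta,\qquad|\omega_t-R^{-1}(g'F)_+(\bar x)|\le\eta,\qquad\text{and, if }\bar x\notin\Lambda,\quad|r_t|\le\eta .$$

*Proof.* Here $\pi\le Cp$. Let $p^-$ and $e^-$ be the values of $p$ and $e$ after prediction. For the EKF, $p^-=p$ and $e^-=e$.

For the UKF, $(p^--p)/p^2$ is bounded by Lemma 1. Let $\Lambda$ be empty for the singular value root, and a union of open arcs covering the zeros of $F_1$ for the Cholesky root. Consider any sequence with $d\to0$ and $\bar x$ tending to a point outside $\Lambda$. Then $P/p\to FF^T$. For either root it follows that, along subsequences, $L/\sqrt p\to(\pm F,0,\dots,0)$.

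With $b_3=f'''[F,F,F]$, formula (2) gives

$$\frac{m^--f(m)}p\to\frac b2,\qquad\frac{\int f_o^{\otimes2}d\nu-APA^T}{p^2}\to\frac s6(F_+b_3^T+b_3F_+^T),\qquad\frac E{p^2}\to\frac{s-1+\beta}4bb^T.$$

The last limit is positive semidefinite, so $D/p^2\to0$. Expanding $\nabla\Theta(m^-)$ about $f(m)$, we obtain

$$\frac{p^--p}{p^2}\to\Theta''_+[F_+,b]+\frac s3\nabla\Theta_+\cdot b_3+\frac{s-1+\beta}4(\nabla\Theta_+\cdot b)^2 .$$

Differentiating $\Theta\circ f=\Theta+\Delta$ three times in the fixed direction $F(x)$ yields

$$\nabla\Theta_+\cdot b_3+3\Theta''_+[F_+,b]=\psi_3-\psi_{3+}.$$

The limit is therefore $k$. By compactness, the convergence is uniform off $\Lambda$.

For the correction step, evaluate the derivatives of $\Theta$ at $m^-$. Lemma 1 gives

$$p_{t+1}=p^--|R^{-1/2}GP^-\nabla\Theta|^2+2j^T\Theta''P^-\nabla\Theta+O\{p^3(1+|\varepsilon|)^2\}.$$

The squared norm, divided by $p^2$, is bounded and approaches $\iota_+(\bar x)$ uniformly as $d\to0$. Also $j-K\varepsilon$ is $\mathcal F_t$-measurable and of order $p(|m-x|+p)$. Since

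$$u_{t+1}-u=-\frac{p_{t+1}-p}{p^2}+O\{p(1+|\varepsilon|)^2\},$$

we obtain (A.3).

Next, the identity $\Theta''=f'^T\Theta''_+f'+\nabla\Theta_+\cdot f''$ and Lemma 1 give $e^-=e+O(p^2)$. Hence

$$e_{t+1}=e+\nabla\Theta(m^-)\cdot j+O\{p^2(1+|\varepsilon|)^2\}.$$

We have $g(x_{t+1})-m^g=-\bar g\,e+O(w+p)$, where $\bar g$ is the mean of $g'F$ over the short arc between $f(\bar x)$ and $f(\bar m)$. Taking $\omega_t=K^T\nabla\Theta(m^-)/p$ and $a_t=\omega_t^T\bar g$ proves (A.4) and the remaining assertions. □

We set these coefficients to zero at times when the $\mathcal F_t$-measurable hypotheses of Lemma 2 fail.

Since $\Delta/T$ is irrational, averages of continuous functions and of indicators of arcs along $(\bar x_t)$ converge uniformly in the starting point. Summation by parts then gives, for continuous $\varphi$, any $\eta>0$ and all $n\ge1$,

$$\Big|\sum_{l\le i<t}\frac{\varphi(\bar x_i)}{n+i}-\langle\varphi\rangle\log\frac{n+t}{n+l}\Big|\le\eta\log\frac{n+t}{n+l}+\frac{C_\eta}{n+l}. \tag{A.5}$$

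**Step 3. The covariance on $\mathcal C$.** We first show that any estimator $\hat\Theta_t$ based on $y_1,\dots,y_t$ satisfies

$$\Pr\{|\hat\Theta_t-\Theta(x_0)|\le t^{-2}\}\to0. \tag{A.6}$$

Let $0\le\tau\le3/t$. Because $x_0$ has a density, the laws of $x_0$ and $\Phi_\tau x_0$ differ by $o(1)$ in total variation. Given $x_0$, the laws of the data generated from these two points differ by at most $C(x_0)\sqrt t\,\tau$. Therefore the probability in (A.6) changes by $o(1)$, uniformly in $\tau$, if $\Theta(x_0)$ is replaced by $\Theta(x_0)+\tau$. The $t$ events obtained from $\tau=3l/t^2$, $1\le l\le t$, are disjoint. This proves (A.6).

On $\mathcal C$ we have $j\to0$, so all late steps are small. Suppose that $q_t^2\ge p_t$ for all large $t$. Then (A.2) makes $q_t$, and hence $\pi_t$, decay geometrically. The increments of $\Theta(m_t)-\Theta(x_t)$ are $O\{\pi_t(1+|\varepsilon_{t+1}|)\}$, and its limit is zero. It is therefore eventually below $t^{-2}$ in absolute value. By (A.6), applied to $\hat\Theta_t=\Theta(m_t)-t\Delta$, this has probability zero.

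Thus, a.s. on $\mathcal C$, we have $q_t^2<p_t$ at arbitrarily late times. By (A.2), this inequality then persists and $q_t/\sqrt{p_t}\to0$. So $d_t\to0$.

Now average (A.3) over time. The terms $\alpha_t^T\varepsilon_{t+1}$ and $p_t(1+|\varepsilon_{t+1}|)^2$ average to zero by the strong law. The average of $|r_t|$ is eventually at most $C\eta$, for every $\eta$. Hence

$$u_t/t\to J-\kappa\qquad\text{a.s. on }\mathcal C .$$

Since $u_t>0$, this proves part 1. Together with $q_t/\sqrt{p_t}\to0$, it proves the first assertion of part 2.

**Step 4. The probability of convergence.** Let $\kappa<J$ and $n=u_0\asymp1/h$. Put

$$M=1+q_0/\sqrt{p_0},\qquad c_1=\tfrac12\min(1,J-\kappa),\qquad c_2=2\max(1,J-\kappa).$$

These do not depend on $h$. Choose $\eta$ small, and then $\delta_1$ small relative to the $\delta$ of Lemma 2. Let $t^*$ be the first time at which one of the following fails:

$$c_1\le\frac{u_t}{n+t}\le c_2,\qquad|e_t|\le\delta_1,\qquad w_t\le\delta_1,\qquad q_t\le M\sqrt{p_t}. \tag{A.7}$$

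The martingale $S_t=\sum_{l<t\wedge t^*}p_l\omega_l^T\varepsilon_{l+1}$ has variance $O(1/n)$ uniformly in $t$. So it converges a.s., and $\sup_t|S_t|=o_p(1)$. Also $e_0$ and $w_0$ are $o_p(1)$. By Gaussian tail bounds and the Hájek–Rényi inequality, with probability tending to one we have, for all $t$,

$$|\varepsilon_t|\le(n+t)^{1/8},\qquad\Big|\sum_{l<t\wedge t^*}\alpha_l^T\varepsilon_{l+1}\Big|\le\eta(n+t).$$

We work on this event. Every step before $t^*$ is small. For $t\le t^*$ and some $\rho_1<1$, (A.2) gives

$$w_t\le\rho^tw_0+C(n+t)^{-7/8},\qquad q_t/\sqrt{p_t}\le\rho_1^t(M-1)+o(1).$$

In particular, $d_t\le\delta$ for $t_\eta\le t<t^*$, where $t_\eta$ does not depend on $h$. Summing (A.3) gives

$$|u_t-n-(J-\kappa)t|\le C\eta(n+t),\qquad t\le t^*.$$

So only the bound on $e_t$ in (A.7) can fail at $t^*$.

For $t_\eta\le i<t^*$ we have $p_ia_i\ge\{\iota_+(\bar x_i)/c_2-\eta/c_1\}/(n+i)$. By (A.5), there is $\gamma_0>0$ such that

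$$\prod_{l\le i<t}(1-p_ia_i)\le C\Big(\frac{n+l}{n+t}\Big)^{\gamma_0}.$$

Apply variation of constants to $e_t-(S_t-S_l)$ in (A.4). For $l\le t\le t^*$ this gives

$$|e_t|\le C\Big\{\Big(\frac{n+l}{n+t}\Big)^{\gamma_0}|e_l|+\sup_{i\ge l}|S_i-S_l|+\rho^lw_0+(n+l)^{-3/4}\Big\}.$$

Taking $l=0$ shows that $t^*=\infty$ with probability tending to one. Letting $t\to\infty$ and then $l\to\infty$ shows that $e_t\to0$. By (A.1), this completes part 2.

**Step 5. The limit distribution.** Put $\gamma=J/(J-\kappa)$. Write (A.4) as

$$e_{t+1}=(1-\tilde a_t/t)e_t+\tilde\omega_t^T\varepsilon_{t+1}/t+\varrho_t,\qquad\tilde a_t=tp_ta_t,\quad\tilde\omega_t=tp_t\omega_t, \tag{A.8}$$

and let

$$\bar a_t=\frac{\iota(\bar x_{t+1})}{J-\kappa},\qquad\bar\omega_t=\frac{R^{-1}(g'F)(\bar x_{t+1})}{J-\kappa}.$$

Almost surely on $\mathcal C$, we have $\tilde a_t-\bar a_t\to0$ and $\tilde\omega_t-\bar\omega_t\to0$. Also $w_t=O(t^{-1}\log t)$ by (A.2), so that $\varrho_t=O(t^{-2}\log t)$.

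Fix a small $\eta$ and a large $n$, and truncate as follows. Replace $\tilde a_t$ by $\bar a_t$, and $\tilde\omega_t$ by $\bar\omega_t$, whenever they differ by more than $\eta$. Replace $\varrho_t$ by zero whenever $|\varrho_t|>t^{-7/4}$. Let $e'_t$, $t\ge n$, solve the truncated recursion, starting from $e_n$ if $|e_n|\le1$ and from zero otherwise. Almost every point of $\mathcal C$ has $e'=e$ once $n$ is large enough.

Let $|\kappa|<J$, so that $\gamma>\frac12$, and fix $\gamma'\in(\frac12,\gamma)$. Let $\bar e_t$ solve (A.8) with coefficients $(\bar a_t,\bar\omega_t,0)$ and $\bar e_n=0$. By (A.5), the product $\prod_{l\le i<t}(1-\bar a_i/i)$ is at most $C(l/t)^{\gamma'}$. It equals $(l/t)^\gamma\{1+o(1)\}$ uniformly when $l/t$ is bounded away from zero. Given $x_0$, the variable $\bar e_t$ is therefore centered normal, with

$$t\operatorname{Var}(\bar e_t)\to\frac{J}{(J-\kappa)^2(2\gamma-1)}=\frac J{J^2-\kappa^2}.$$

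Any fixed finite set of the $\varepsilon_l$ contributes $o(t^{-1/2})$ to $\bar e_t$. The same normal limit therefore holds conditionally on any event of positive probability.

Variation of constants gives, for the $L^2$ norm of $Y_t=e'_t-\bar e_t$,

$$\|Y_t\|\le C\eta\,t^{-\gamma'}\sum_{n\le l<t}l^{\gamma'-1}\big(\|Y_l\|+l^{-1/2}\big)+C\eta\,t^{-1/2}+o(t^{-1/2}),$$

where $C$ does not depend on $\eta$ or $n$. For small $\eta$, this shows first that $\sqrt t\|Y_t\|$ is bounded, and then that its upper limit is at most $C'\eta$. Letting $n\to\infty$ and $\eta\to0$, and using (A.1), proves part 3.

**Step 6. The slow rate.** Let $\kappa<-J$, and choose $\eta$ with $\gamma+2\eta<\frac12$. With the truncated coefficients, put $\Psi_t=\prod_{n\le l<t}(1-\tilde a_l/l)$. By (A.5),

$$C^{-1}(l/t)^{\gamma-2\eta}\le\Psi_t/\Psi_l\le C(l/t)^{\gamma+2\eta},\qquad l\ge t .$$

By martingale convergence, $e'_t/\Psi_t$ has an a.s. limit $Z$, and

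$$\sqrt t\,\Psi_tZ=\sqrt t\,e'_t+X_t+O(t^{-1/4}),\qquad X_t=\sqrt t\sum_{l\ge t}\frac{\Psi_t}{\Psi_{l+1}}\frac{\tilde\omega_l^T\varepsilon_{l+1}}l .$$

For small $\eta$ and large $t$, the predictable quadratic variation of $X_t$ lies between two positive constants. The lower bound comes from the terms $t\le l<2t$ and from $J>0$. Given $\mathcal F_t$, the variable $X_t$ thus has mean zero, variance bounded below and fourth moment bounded above.

The Paley–Zygmund inequality, applied to $(\sqrt t\,e'_t+X_t)^2$, gives $\Pr(Z\ne0\mid\mathcal F_t)\ge c'>0$ for large $t$. By Lévy's zero–one law, $Z\ne0$ a.s. On $\mathcal C$, (A.5) gives $\log\Psi_t/\log t\to-\gamma$. Part 4 follows from (A.1). □

## APPENDIX B. DERIVATION OF RESULTS FOR THEOREM 2

Let $n=h^{-1/2}$, and include the $\varepsilon'_t$ in the filtration. Let $U$ solve

$$U'=J-\kappa-\sigma^2U^2,\qquad U(0)=u_0/n .$$

It stays in a compact subinterval of $(0,\infty)$. Define $t^*$ by (A.7), with the first condition replaced by $\frac12\inf U\le u_t/n\le2\sup U$, and consider times $t\le n\tau$.

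Before $t^*$ we have $p\asymp1/n$. So $hQ=O(p^2)$, and the state noise is $O(p|\varepsilon'|)$. The proofs of (A.2)–(A.4) therefore remain valid, with $|\varepsilon|+|\varepsilon'|$ in the error terms and with three additional terms:

* $C|\varepsilon'|/n$ in the bound for $w_{t+1}$;
* $-(u/n)^2(\nabla\Theta^TQ\nabla\Theta)_+(\bar x)$ in (A.3);
* $-\nabla\Theta_+(x)\cdot\varepsilon'/n$ in (A.4).

With probability tending to one, all noises up to time $n\tau$ are at most $n^{1/8}$ in norm. The variables $w_t$ and $q_t/\sqrt{p_t}$ are then controlled as in Step 4. Up to $t^*$, the phase $\Theta(x_t)$ differs uniformly by $o_p(1)$ from $\Theta(x_0)+t\Delta$, so averaging along $(\bar x_t)$ still applies.

Sum (A.3) over blocks of large fixed length. On each block $u_t/n$ varies by $o(1)$. Gronwall's inequality then gives

$$u_t/n=U(t/n)+O(\eta)+o_p(1)$$

uniformly up to $t^*$.

Now multiply (A.4) by $\sqrt n$. Its remainders sum to $o_p(1)$, and its martingale part has bounded variance. The products of the factors $1-p_ta_t$ are bounded above and below. Hence $\sqrt n\,e_t=O_p(1)$ uniformly up to $t^*$. So $t^*>n\tau$ with probability tending to one, and we may let $\eta\to0$.

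The product of the factors $1-p_ia_i$ over $i<t$ is now $\exp(-\int_0^{t/n}J/U)+o_p(1)$, uniformly in $t$. Divide (A.4) by this product and apply the martingale central limit theorem. This gives a centered normal limit whose variance solves

$$V'=-2JV/U+J/U^2+\sigma^2,\qquad V(0)=1/U(0).$$

As $\tau\to\infty$, $U(\tau)\to\sqrt{J-\kappa}/\sigma$. Hence $V(\tau)\to\sigma(2J-\kappa)/\{2J\sqrt{J-\kappa}\}$, as asserted. □

## APPENDIX C. DERIVATION OF RESULTS FOR THEOREM 3

Condition on $x_0$, and let $\Gamma$ be its orbit. Since $\nabla T\ne0$ almost everywhere, we may assume that $\Gamma$ is nondegenerate and that $\Delta/T(x_0)$ is irrational.

Put $H=\Delta/T$. The return map of a small section transverse to $\Gamma$ is the identity. So near $\Gamma$ there is a smooth $\mathbb R/\mathbb Z$-valued function $\Theta$ with

$$\Theta\circ f=\Theta+H,\qquad H\circ f=H .$$

Put $B=\nabla H_+\cdot f''=H''-f'^TH''_+f'$. Evaluating all functions at $m_t$, define

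$$v_t=\nabla H^TP_t\nabla H,\qquad r_t=\nabla\Theta^TP_t\nabla H,\qquad\zeta_t=\operatorname{tr}(BP_t).$$

Let $\xi_t=(1+|\varepsilon_{t+1}|)^4$. We work on $\mathcal C$, at large times, and derive a contradiction.

**Step 1. The filter adds variance to the first integral.** By (2), up to factors polynomial in $|z|$ in the error terms,

$$\nabla H(m^-)\cdot f_o=\nabla H(m)\cdot Lz+O(\pi^{3/2}),\qquad\nabla H(m^-)\cdot f_e=\tfrac12z^TL^TBLz+O(\pi^2).$$

Lemma 1 and (4) then give, for the value $v^-$ after prediction,

$$v^-\ge v+\tfrac\theta4\zeta^2-C(\sqrt v\,\pi^{3/2}+\pi^3),\qquad v^-=v+O(\pi^2).$$

By part 3 of Lemma 1, $v_{t+1}\ge v^--C\pi v^--C\sqrt{v^-\pi}\,|j|$. Since $v^-\le C\pi$, the negative terms total at most $C\pi^{3/2}(\sqrt v+\pi)(1+|\varepsilon|)$. Young's inequality gives, for any $\eta>0$,

$$v_{t+1}\ge v_t+\tfrac\theta4\zeta_t^2-\eta\pi_t^2-C_\eta(v_t^2+\pi_t^4)\xi_t. \tag{C.1}$$

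Also, $f'^T\nabla\Theta_+=\nabla\Theta+\nabla H$ and Lemma 1 give

$$r_{t+1}=r_t+v_t+O(\pi_t^2\xi_t). \tag{C.2}$$

**Step 2. The added variance cannot vanish for long.** For $x\in\Gamma$ and $P\succeq0$ of trace one, let

$$\mathcal Q(\tau)=\operatorname{tr}\{H''(\Phi_\tau x)\Phi'_\tau P\Phi_\tau'^T\}.$$

Differentiating $\Phi_{T(x)}(x)=x$ gives $\Phi'_T=I-F\nabla T^T$. So $\mathcal Q$ has period $T$ if $P\nabla H=0$. In that case, by irrationality and nondegeneracy, the differences $\mathcal Q(l\Delta)-\mathcal Q((l+1)\Delta)$, $l\ge0$, cannot all vanish. By compactness there are $N$ and $c_0>0$ such that, for all $(x,P)$,

$$(\nabla H^TP\nabla H)^2+\sum_{l<N}\{\mathcal Q(l\Delta)-\mathcal Q((l+1)\Delta)\}^2\ge2c_0 .$$

On $\mathcal C$, Lemma 1 shows that $P_{t+l}=(f^l)'(x_t)P_t(f^l)'(x_t)^T+o(\pi_t)$ for $l<N$. Therefore, for large $t$,

$$v_t^2+\sum_{l<N}\zeta_{t+l}^2\ge c_0\pi_t^2 .$$

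Take $\eta=\theta c_0/(8N)$ and sum (C.1). For large $n$, as $n'\to\infty$,

$$v_{n'}-v_n\ge\eta\sum_{n\le t<n'}\pi_t^2-C\sum_{n\le t<n'}(v_t^2+\pi_t^4)\xi_t-o(1). \tag{C.3}$$

**Step 3. The contradiction.** For any bounded, nonnegative, adapted sequence $a_t$, the martingale strong law gives

$$\sum_{t<n}a_t\xi_t=O\Big(1+\sum_{t<n}a_t\Big)\quad\text{a.s.}$$

After truncation, this applies on $\mathcal C$ to the sequences used here. Since $r_t\to0$, (C.2) yields $\sum_{t<n}v_t=O(1+\sum_{t<n}\pi_t^2)$.

Suppose that $\sum\pi_t^2=\infty$. As $v_t$ and $\pi_t$ tend to zero, the second sum in (C.3) is of smaller order than the first. So $v_{n'}\to\infty$, which is impossible on $\mathcal C$.

Suppose instead that $\sum\pi_t^2<\infty$. Then $\sum v_t\xi_t<\infty$ and $\pi_t^2\xi_t\to0$. Since $v_t\to0$, there are arbitrarily large $n$ with $v_n=\max_{t\ge n}v_t$. For such $n$, letting $n'\to\infty$ in (C.3) gives

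$$-v_n\ge\frac\eta2\sum_{t\ge n}\pi_t^2-\frac{v_n}2 .$$

Hence $P_n=0$, and from time $n$ on the filter follows the flow without correction. Two distinct periodic solutions cannot approach each other, so $m_n=x_n$.

Finally, remove the conditioning on $x_0$. The conditional law of $x_n$ given $y_1,\dots,y_n$ has a density, so $\Pr(m_n=x_n)=0$ for every $n$. Thus $\Pr(\mathcal C)=0$. □

## APPENDIX D. DERIVATION OF RESULTS FOR THE EXAMPLES

**Remark 2.** Put $\psi_2=\Theta''[F,F]$. Differentiating $\Theta\circ f=\Theta+\Delta$ twice gives $\nabla\Theta_+\cdot b=\psi_2-\psi_{2+}$. The image of the tangent line $x+\tau F$ has radius $1+\frac12\rho_0|F|^2\tau^2+O(\tau^3)$. Hence the radial component of $b$ is $\rho_0|F|^2-|F_+|^2$. Let $\mathbf e_r$ and $\mathbf e_\vartheta$ be the polar unit vectors at $f(x)$.

In (a), $\Theta=\vartheta-a\log r$ and $\psi_2=-a$. Thus $\nabla\Theta_+\cdot b=0$ and $b=(\rho_0-1)(\mathbf e_r+a\mathbf e_\vartheta)$. Since $\Theta''[\mathbf e_\vartheta,\mathbf e_r]=-1$ and $\Theta''[\mathbf e_\vartheta,\mathbf e_\vartheta]=-a$, we get $\Theta''_+[F_+,b]=(1+a^2)(1-\rho_0)$.

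In (b), $\Theta=\int d\vartheta/W$ and $\psi_2=-W'$, and

$$b=(\psi_2-\psi_{2+})F_++(\rho_0W^2-W_+^2)\mathbf e_r,\qquad\Theta''_+[F_+,\mathbf e_r]=-1 .$$

Averaging gives $\langle\Theta''_+[F_+,b]\rangle=-2\kappa_2+(1-\rho_0)\langle W^2\rangle$.

**Pendulum and Lotka–Volterra model.** In both models the period is an analytic, nonconstant function of the first integral $H$; for the second, see Waldvogel (1986). So $\nabla T\ne0$ almost everywhere.

For $\ddot\vartheta=-\sin\vartheta$ with amplitude $\vartheta_0$, we have $H''[F,F]=\dot\vartheta^2\cos\vartheta+\sin^2\vartheta$. This equals $2(1-\cos\vartheta_0)$ at the lowest point and $1-\cos^2\vartheta_0$ at a turning point. These values differ.

For $\dot X=X(a_1-a_2Y)$ and $\dot Y=Y(a_4X-a_3)$, take $H=a_4X-a_3\log X+a_2Y-a_1\log Y$. Then

$$H''[F,F]=a_3(a_1-a_2Y)^2+a_1(a_4X-a_3)^2 .$$

At the two points of an orbit with $Y=a_1/a_2$, the values of $u=a_4X/a_3-1$ give the same value of $u-\log(1+u)$. They are distinct, and they are not opposite because $\log\{(1+u)/(1-u)\}>2u$ for $0<u<1$. So $H''[F,F]$ differs at these two points.

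**Two-body problem.** The period is a function of the energy $H$ with nonzero derivative. Consider an orbit of eccentricity $e\in(0,1)$. After rotating and rescaling, it is

$$\mathbf q=(X,Y,0)=(\cos\phi-e,\ \ell\sin\phi,\ 0),\qquad\tau=\phi-e\sin\phi,\qquad\ell^2=1-e^2 .$$

The solutions of the variational equation that preserve the energy form a five-dimensional space. A basis is given by the position components

$$\mathbf v_1=\dot{\mathbf q},\quad\mathbf v_2=(-Y,X,0),\quad\mathbf v_3=e\,\partial_e\mathbf q|_\tau,\quad\mathbf v_4=(0,0,X),\quad\mathbf v_5=(0,0,Y).$$

With $y=1/|\mathbf q|=1/(1-e\cos\phi)$, the Hessian of $H$ on this basis is

$$\mathcal Q_{ij}=\dot{\mathbf v}_i\cdot\dot{\mathbf v}_j+y^3\,\mathbf v_i\cdot\mathbf v_j-3y^5(\mathbf q\cdot\mathbf v_i)(\mathbf q\cdot\mathbf v_j).$$

The entries $\mathcal Q_{13}$, $\mathcal Q_{23}$ and $\mathcal Q_{45}$ are odd in $\tau$, and the entries with $i\le3<j$ vanish. Using $|\dot{\mathbf q}|^2=2y-1$ and $e^2\sin^2\phi=2/y-1/y^2-\ell^2$, substitution gives the others:

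$$\mathcal Q_{11}=2y^3-3y^4+3\ell^2y^5,\qquad\mathcal Q_{12}=2\ell y^3,\qquad\mathcal Q_{22}=3y-1,$$

$$\mathcal Q_{33}=-3\ell^4y^5+3\ell^2y^4+(3-\ell^2)y^3-3y^2+(1-3y+3y^2)/\ell^2,$$

$$\mathcal Q_{55}=(\ell^2/e^2)(1-3y+3y^2-\ell^2y^3),\qquad\mathcal Q_{44}=\mathcal Q_{22}-\mathcal Q_{55}.$$

Suppose that $\sum P_{ij}\mathcal Q_{ij}$ is constant for a $5\times5$ matrix $P\succeq0$. Its even part is then a constant polynomial in $y$. The coefficients of $y^5$, $y^2$, $y^3$ and $y$ give, in turn,

$$P_{11}=\ell^2P_{33},\qquad P_{44}-P_{55}=(e/\ell)^4P_{33},\qquad P_{12}=-P_{33}/\ell,\qquad P_{22}+P_{44}=P_{33}.$$

Hence $P_{33}^2/\ell^2=P_{12}^2\le P_{11}P_{22}\le\ell^2P_{33}^2$. Since $\ell<1$, this forces $P_{33}=0$. All diagonal entries of $P$ then vanish, so $P=0$ and the orbit is nondegenerate. □
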